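# A Short Proof of the Sanity-Check Bound for Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the *sanity-check bound* of Kearns and Ron, which controls the error of the leave-one-out estimate for error-stable algorithms over classes of finite VC dimension. Given the classical uniform convergence bound, the proof is one application of Markov's inequality to one explicit random variable. It treats both tails at once, covers deterministic and randomized algorithms together, and gives constants at least as good as those originally stated. We also give brief derivations of the bounds for training error minimization and for Bayesian algorithms.

## 1 Introduction and Motivation

When can the leave-one-out estimate be trusted? Rogers and Wagner [8] and Devroye and Wagner [4] showed that it is accurate if deleting an example hardly changes the algorithm's hypothesis. Kearns and Ron [6] asked only that the deletion hardly change the *error* of the hypothesis. Their main theorem says that this suffices, provided the hypothesis class has small VC dimension and the estimate seldom falls far below the training error.

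Their proof rests on a principle that we also use: a quantity that has a small mean, and is rarely very negative, is rarely very positive. They carry it out in five stages:

1. They prove a lemma identifying the mean of the estimate.
2. They bound the lower tail of the deviation, with one choice of confidence parameter.
3. They bound the mean of the deviation by conditioning on the event that the algorithm is stable.
4. They bound an upper quantile by splitting that mean over three ranges, with a second choice of confidence parameter.
5. They combine the two tails.

The fourth stage alone uses up the failure probability $\delta$. So the argument as written gives the stated bound with confidence $1-2\delta$, rather than $1-\delta$. (Our comments and theorem numbers refer to the January 1997 manuscript of [6].)

The closest later arguments we know concern training error minimization. Cornec [1] also treats the two tails separately, and bounds the upper tail of a centered variable by the integral of its lower tail. Mukherjee, Niyogi, Poggio and Rifkin [7] use approximate positivity to pass from a mean to an absolute mean. This suggests a shortcut: bound the expected absolute deviation and apply Markov's inequality. We show that this shortcut cannot give the general theorem with its stated constants. We know of no earlier proof of that theorem other than the one in [6].

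In our proof there is no separate treatment of the tails, no quantile, and no conditioning on the stability event. We write down a nonnegative variable $Z$ that is large whenever the estimate is inaccurate in either direction, and we bound its mean in one line. The only new ingredient is a weight in the definition of $Z$. No lemma of [6] is assumed, and the only combinatorial result we quote is Sauer's lemma.

Section 2 fixes notation and recalls uniform convergence. Section 3 proves the main theorem and then turns to the two principal applications in [6]. Section 4 explains why the more obvious arguments lose a constant, and Section 5 lists some extensions.

## 2 Preliminaries

Let $S_m=(z_1,\ldots,z_m)$ consist of independent examples $z_i=\langle x_i,y_i\rangle$ from an arbitrary distribution on $X\times\{0,1\}$. This includes labels given by a target function. Let $H$ be a class of boolean functions of VC dimension $d$, where $1\le d<m$ as in [6, Theorem 2.1]. We make the usual measurability assumptions.

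Write $I(\cdot)$ for the indicator of an event, and put $\ell_h(\langle x,y\rangle)=I(h(x)\ne y)$. The *generalization error* of $h$ is $\epsilon(h)=\mathrm E_z[\ell_h(z)]$, and its *training error* is $\hat\epsilon(h)=\frac1m\sum_i\ell_h(z_i)$.

A learning algorithm $A$ maps samples to hypotheses in $H$. As in [6], it is *symmetric*: the distribution of its output does not depend on the order of the examples. If $A$ is randomized, each call uses fresh random bits. Let $h^0=A(S_m)$, and for $1\le i\le m$ let $h^i$ be the output of $A$ when $z_i$ is deleted from $S_m$. We abbreviate
$$
R=\epsilon(h^0),\qquad R'=\epsilon(h^m),\qquad T=\hat\epsilon(h^0),\qquad L_i=\ell_{h^i}(z_i),\qquad C=\frac1m\sum_{i=1}^m L_i .
$$
Thus $C$ is the *leave-one-out estimate* of $R$. Finally, let
$$
V=V_m=\sqrt{\frac{(d+1)(\ln(2m/d)+1)}{m}},\qquad D=\sup_{h\in H}\,\bigl(\epsilon(h)-\hat\epsilon(h)\bigr).
$$

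Kearns and Ron quote the Vapnik–Chervonenkis inequality [10] without proof. We need only one side of it. For completeness we include the standard symmetrization argument (compare [3]), which also settles the constants.

**THEOREM 2.1** *For $1\le d\le m$, we have $\Pr[D>3V/2]\le V/2$.*

PROOF: Let $\Lambda=\ln(2em/d)$. By Sauer's lemma [9], $H$ labels any $2m$ points in at most $(2em/d)^d=e^{d\Lambda}$ ways. Take an independent second sample $z_1',\ldots,z_m'$ and independent uniform signs $\sigma_i$. For $\lambda>0$,
$$
\mathrm E[e^{\lambda D}]\le \mathrm E\Bigl[\sup_{h\in H}\exp\Bigl(\frac\lambda m\sum_i\sigma_i\bigl(\ell_h(z_i')-\ell_h(z_i)\bigr)\Bigr)\Bigr]\le e^{d\Lambda}\cosh^m(\lambda/m)\le e^{d\Lambda+\lambda^2/(2m)} .
$$
The first step uses Jensen's inequality and the exchangeability of $z_i$ and $z_i'$. The second fixes both samples and bounds the supremum by a sum over labelings. With $\lambda=3mV/2$, Markov's inequality gives $\Pr[D>3V/2]\le e^{d\Lambda-9(d+1)\Lambda/8}\le d/(2em)$. This is at most $V/2$, since $V\ge\sqrt{d/m}\ge d/m$. □(Theorem 2.1)

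## 3 Sanity-Check Bounds via Markov's Inequality

The two assumptions of the main theorem are those of [6]. All four parameters are nonnegative, and probabilities are over the sample and any random bits.

**DEFINITION 3.1** *The algorithm $A$ has* error stability $(\beta_1,\beta_2)$ *if $\Pr[|R-R'|\ge\beta_2]\le\beta_1$.*

**DEFINITION 3.2** *Leave-one-out* $(\gamma_1,\gamma_2)$-overestimates the training error *for $A$ if $\Pr[C\le T-\gamma_2]\le\gamma_1$.*

**THEOREM 3.1** *Let $A$ be a deterministic or randomized algorithm satisfying Definitions 3.1 and 3.2. Then for every $\delta>0$, with probability at least $1-\delta$,*
$$
|C-R|\le\frac{2V+\beta_1+\beta_2+\gamma_1+\gamma_2}{\delta}. \tag{1}
$$

This contains Theorem 4.1 of [6], whose numerator is the larger quantity
$$
3\sqrt{\frac{(d+1)(\ln(9m/d)+1)}{m}}+3\beta_1+\beta_2+\gamma_1+\gamma_2 .
$$
It also contains the randomized version, Theorem 4.4 of [6], whose numerator is $3V+3\beta_1+\beta_2+\gamma_1+\gamma_2$.

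The idea is that $C$ can exceed $R$ by more than $t$ only if $R<1-t$. For larger $R$ we may therefore scale the deviation $C-R$ down, so that it never falls below $t-1$. Adding $1$ on the rare event of a serious underestimate then raises it to at least $t$. In this way both tails become a single upper tail.

PROOF: Let $t$ be the right side of (1). We may assume that $\delta<1$ and $t<1$. Put $\tau=3V/2+\gamma_2\le t$, and let $B$ be the event $C<R-\tau$. Since $R-T\le D$, Theorem 2.1 and Definition 3.2 give $\Pr[B]\le V/2+\gamma_1$. For real $r$, let $w(r)=(1-t)/\max\{r,1-t\}\in(0,1]$, and define
$$
g(c,r)=(c-r)\,w(r)=c\,w(r)-\min\{r,1-t\},\qquad Z=g(C,R)+\tau+I(B). \tag{2}
$$

*We have $Z\ge0$, and $Z\ge t$ whenever $|C-R|>t$.* On $B$, the second form of $g$ gives $Z\ge-(1-t)+1=t$. Off $B$ we have $C-R\ge-\tau$, so the first form gives $Z\ge0$. If in addition $|C-R|>t$, then $C-R>t$. This forces $R<1-t$, so $w(R)=1$ and $Z>t$.

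*The mean of $Z$ is at most $\delta t$.* Indeed,
$$
\mathrm E[g(C,R)]=\mathrm E[g(L_m,R)]\le\mathrm E[g(L_m,R'-\beta_2)]+\beta_1=\beta_2\,\mathrm E[w(R'-\beta_2)]+\beta_1\le\beta_1+\beta_2. \tag{3}
$$
The first step holds because $g$ is affine in $c$ and, by symmetry, the pairs $(L_i,R)$ all have the same distribution. For the second, the second form of $g$ shows that $g(L_m,\cdot)$ is nonincreasing. So replacing $R$ by $R'-\beta_2$ can lower its value only if $R<R'-\beta_2$. This has probability at most $\beta_1$, and in that case both arguments lie in $[0,1]$, so both values lie in the unit-length interval $[L_m-1,L_m]$. The third step uses $\mathrm E[L_m\mid h^m]=R'$, which holds because $z_m$ is independent of $h^m$.

Hence $\mathrm E[Z]\le\beta_1+\beta_2+\tau+\Pr[B]\le\delta t$, and Markov's inequality gives
$$
\Pr[|C-R|>t]\le\Pr[Z\ge t]\le\delta .
$$
□(Theorem 3.1)

For confidence $1-2\delta$, which is what the original argument provides, the weight can be dropped altogether. The variable $Z=C-R+\tau+I(B)$ is nonnegative, and it has mean at most $\delta t$ by (3) with $w\equiv1$. Off $B$ it exceeds $t$ whenever $|C-R|$ does. The failure probability is therefore at most $\delta+\Pr[B]\le2\delta$.

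The proof of the main theorem is complete, and nothing below is needed for it. In the two applications we can say slightly more, namely that the *expected* value of $|C-R|$ is small. For this we use the positivity argument found in [7]. A bar denotes expectation over the algorithm's random bits, with the sample fixed.

**LEMMA 3.1** *If $\bar C\ge\bar T$ on every sample, then $\mathrm E|\bar C-\bar R|\le\mathrm E[R'-R]+4V$.*

PROOF: We have $\bar R-\bar C\le\bar R-\bar T\le D$, and so $|\bar C-\bar R|\le\bar C-\bar R+2\max\{D,0\}$. Now take expectations. We have $\mathrm E[C]=\mathrm E[L_m]=\mathrm E[R']$. Since $D\le1$, Theorem 2.1 gives $\mathrm E[\max\{D,0\}]\le2V$. □(Lemma 3.1)

### 3.1 Application to Training Error Minimization

By Markov's inequality, the next result implies Theorem 4.2 of [6]. The observation that $C\ge T$ is due to Kearns and Ron.

**THEOREM 3.2** *If the deterministic algorithm $A$ minimizes the training error over $H$, then $\mathrm E|C-R|\le7V$.*

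PROOF: The hypothesis $h^i$ makes no more errors than $h^0$ on the examples other than $z_i$, and no fewer on the whole sample. Hence $L_i\ge\ell_{h^0}(z_i)$ for each $i$, and $C\ge T$.

Let $T'$ be the training error of $h^m$ on its own $m-1$ examples. Comparing $h^m$ with each fixed hypothesis gives $\mathrm E[T']\le\inf_{h\in H}\epsilon(h)\le\mathrm E[R]$. By Theorem 2.1 for samples of size $m-1$,
$$
\mathrm E[R'-R]\le\mathrm E[R'-T']\le2V_{m-1}\le2\sqrt2\,V\le 3V .
$$
Now apply Lemma 3.1. □(Theorem 3.2)

### 3.2 Application to Bayesian Algorithms

A *Bayesian* algorithm at temperature $\theta>0$ draws $h$ from a prior reweighted by $\exp(-\sum_i\ell_h(z_i)/\theta)$. Adding $z_i$ to the sample multiplies the odds of an error on $z_i$ by $e^{-1/\theta}\le1$. As observed in [6], the probability of that error therefore cannot increase, and so $\bar C\ge\bar T$. At temperature zero the algorithm minimizes the training error over the support of the prior, and $C\ge T$ follows as in Theorem 3.2.

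**THEOREM 3.3** *Let $A$ be Bayesian, or any algorithm with $\bar C\ge\bar T$ on every sample. If $A$ has error stability $(\beta_1,\beta_2)$, then $\mathrm E|C-R|\le5V+3\beta_1+3\beta_2$.*

By Markov's inequality this implies Theorem 4.6 of [6]. It improves the dependence on $\beta_1$ from $\sqrt{\beta_1}$ to $\beta_1$, and it does not need their intermediate Theorem 4.5.

PROOF: Let $b=\mathrm E|R-R'|\le\beta_1+\beta_2$, and write
$$
\mathrm E|C-R|\le\mathrm E|C-\bar C|+\mathrm E|\bar C-\bar R|+\mathrm E|\bar R-R'|+\mathrm E|R'-R| .
$$
Given the sample, $C$ is an average of $m$ independent bits, so the first term is at most $1/(2\sqrt m)\le V$. The second is at most $b+4V$ by Lemma 3.1. The third is at most $b$ by Jensen's inequality, since $R$ and $R'$ are independent given the sample. The fourth equals $b$. □(Theorem 3.3)

## 4 Lower Bounds

We record two reasons for the weight in (2):

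- Bounds on the mean and the lower tail of $C-R$ do not by themselves imply the stated constants.
- Neither does Markov's inequality applied to $|C-R|$.

For the first point, consider a variable equal to $-1$ with probability $1/5$ and to $1/4$ otherwise. It has mean zero and is negative with probability $1/5$. These figures correspond to $\gamma_1=1/5$, with the other terms of (1) equal to zero. For $\delta=9/10$ the right side of (1) is then $2/9$, yet the variable always has absolute value at least $1/4$. Our proof uses more than the mean: in (3), $L_m$ is unbiased *conditionally* on $h^m$.

For the second point we adapt the modular-sum construction of [6, Theorem 5.4], which Kearns and Ron credit in part to Nabil Kahale.

**THEOREM 4.1** *For every integer $k\ge2$ there are a distribution, a class of VC dimension $1$, and an algorithm with the following properties for all $m\ge2$. Definitions 3.1 and 3.2 hold with $\beta_1=0$, $\gamma_1=1/k$ and any $\beta_2,\gamma_2>0$. Moreover, $|C-R|\ge\gamma_1$ on every sample, and $\mathrm E|C-R|=2\gamma_1(1-\gamma_1)$.*

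PROOF: Let $x$ be uniform on the integers modulo $k$, and let every label be $0$. Let $H$ consist of the functions $h_s(x)=I(s+x\not\equiv0)$. Each vanishes at exactly one point, so $H$ has VC dimension $1$ and $R=R'=1-1/k$.

Let $A$ output $h_s$, where $s$ is the sum of the inputs in its sample. For the sum $s$ of the full sample we have $h^i=h_{s-x_i}$, so $L_i=I(s\not\equiv0)$ for every $i$. Thus $C=0$ with probability $1/k$, and otherwise $C=1\ge T$. In these two cases $|C-R|$ equals $1-1/k$ and $1/k$ respectively. □(Theorem 4.1)

Now let $m\to\infty$ and $\beta_2,\gamma_2\to0$. Both the numerator of (1) and the numerator in [6] tend to $\gamma_1$, which is smaller than $\mathrm E|C-R|$ when $k\ge3$. This proves the second point. Taking $\delta$ close to $1$ also shows that the coefficient of $\gamma_1$ in (1) cannot be lowered.

## 5 Extensions and Open Problems

The proof of Theorem 3.1 uses only one side of error stability, namely $\Pr[R<R'-\beta_2]\le\beta_1$. The VC dimension and the training error enter only through the bound on $\Pr[B]$. So whenever $\Pr[C<R-\tau]\le\rho$ for some $\tau>0$, the same proof gives
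$$
|C-R|\le(\tau+\rho+\beta_1+\beta_2)/\delta
$$
with probability at least $1-\delta$. In this form it applies unchanged to any loss with values in $[0,1]$. It also applies to $k$-fold cross-validation with equal folds, if $L_i$ is the average loss on the $i$th fold and stability refers to the deletion of a fold.

We have not determined the best coefficients for the terms of (1) other than $\gamma_1$. Nor does our argument address the question, raised in [6], of whether Definition 3.2 can be verified for common heuristics such as decision tree induction and backpropagation.
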